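# Choosing What to Broadcast in Partially Nested LQG Teams: Open-Loop Schedules Within $d_x$ Messages per Step of the Optimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** In joint communication-control strategy optimization (JCCO), the agents of a linear-quadratic-Gaussian (LQG) team pay to broadcast their observations. If every schedule leaves the information structure partially nested, the best controller for a given schedule is easy to compute, but there are exponentially many schedules. We determine how close to the best open-loop schedule one can get in polynomial time. Let the state have dimension $d_x$, let the horizon be $H$, and let each observation have its own price, at most $\alpha$. We give a deterministic algorithm whose total cost exceeds the optimum by at most $\alpha d_xH+\varepsilon$, for any number of agents. Unless P = NP, no smaller constant multiple of $\alpha d_xH$ is achievable when $d_x$ is part of the input. The guarantee depends on messages becoming common information: with point-to-point messages among $n$ agents, an error of $(1-\eta)\alpha n$ is NP-hard to achieve for every $\eta>0$, even with a scalar state. Finally, with nonsingular observation noise and per-step limits on broadcasts of current observations, $19d_x+2$ extra messages per step suffice to match the optimal control cost up to $\varepsilon$.

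## I. Introduction

Deciding who should learn what is an old part of controller design for teams. It has been approached through convex regularization of the communication architecture [1, 2], through greedy addition of information links [3], and through dynamic programming on common information [4, 5, 6]. For linear systems with quadratic costs, You and Zhang [7] recently formalized it as the JCCO problem. A baseline protocol shares some information for free, and the agents may pay to make more of it common. They gave conditions under which every open-loop schedule yields a partially nested (PN) information structure (IS), and derived Riccati equations for the optimal controller of each schedule.

The schedule itself is found in [7] by comparing all candidates. With $n$ agents and horizon $H$, there can be $2^{nH}$ of them. In this paper, we ask: *how many messages' worth of cost must be given up to avoid this search?* One might expect the answer to grow with $n$, since a broadcast changes every agent's decision and the cost couples these decisions. The answer turns out to be $d_x$ messages per step.

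For teams, we know of no earlier worst-case guarantee of this kind. Summers, Li and Kamgarpour [3] showed that the team cost is not supermodular in the added links, so their greedy method is a heuristic. More is known for a *single* decision maker, where the problem becomes sensor selection. Convex relaxation is standard there [8], and greedy LQG co-design has instance-dependent bounds [9].

The closest results are in experimental design. Building on [10], Dereziński, Liang and Mahoney [11] round a fractional choice of scalar measurements in $\mathbb R^d$ with no loss in expectation, using at most $d$ extra measurements on average. Lau and Zhou [12] obtain a $(1+\eta)$-approximation for A-optimal design with a hard budget of order at least $d/\eta$.

These results do not cover JCCO, because an observation that is not broadcast is still used by its owner, so the cost is not a function of one posterior covariance. The cost does turn out to be an inverse quadratic form, as in experimental design. However, both the dimension of that form and the rank of one broadcast in it grow with the number of agents. Our main step is to show that its curvature is nevertheless bounded by the error covariance of a single Kalman filter, the one driven by the broadcasts.

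**Contributions.** We consider open-loop schedules, additive prices of at most $\alpha$, and problems that are PN under every schedule. (i) We show that an additive error of $(1-\eta)\alpha d_xH$ is NP-hard to achieve when $d_x$ is unbounded. For a scalar state, an error of order $\alpha$ is unavoidable even with identical sensors, and it rises to $(1-\eta)\alpha n$ for point-to-point messages (§III). (ii) We derive a convex relaxation of JCCO and round it deterministically with error at most $\alpha d_xH$. This holds for vector observations and time-varying, possibly unstable dynamics (§IV). (iii) We extend the approach to hard per-step budgets on current observations with nonsingular noise, using $O(d_x)$ extra messages per step (§V).

## II. Preliminaries

**Notation.** Random vectors are bold, and $[n]=\{1,\dots,n\}$. For matrices, $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$, and $\|\cdot\|$ is the Frobenius norm. Sets are identified with their indicator vectors.

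### II-A. Problem formulation

We use the model of [7]. For $h\in[H]$ and $i\in[n]$,
$$\mathbf X_{h+1}=A_h\mathbf X_h+\sum_{i=1}^nB_{i,h}\mathbf U_{i,h}+\mathbf W_{0,h},\qquad \mathbf Y_{i,h}=E_{i,h}\mathbf X_h+\mathbf W_{i,h},$$
where $\mathbf X_h\in\mathbb R^{d_x}$. The vectors $\mathbf X_1$ and $\mathbf W_{i,h}$, $0\le i\le n$, are independent, centered and Gaussian. The observation noises have covariances $\Sigma_{i,h}\succ0$ unless stated otherwise. The other covariances may be singular.

A *label* $\ell=(i,t)$ names the observation $\mathbf Y_\ell=\mathbf Y_{i,t}$, and $t(\ell)=t$ is its time. Under *baseline sharing*, decision $(i,h)$ has access to a fixed collection of observations up to time $h$ and actions up to time $h-1$, including $\mathbf Y_{i,h}$. In addition, after observing and before acting, agents may *broadcast* observations that they have made. A broadcast is available to all agents from that step on.

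**Assumption II.1 (Priced broadcasts).** There is a set $\mathcal L$ of labels, any subset of which may be broadcast. Broadcasting $\mathbf Y_\ell$ costs $\alpha_\ell\in[0,\alpha]$ whenever it is done, and these costs add.

A uniform price is the choice made in the experiments of [7]. We write $\mathcal L_h$ for the labels in $\mathcal L$ with time $h$.

### II-B. Objective and strategies

A *schedule* is an open-loop communication strategy: it fixes in advance what is broadcast and when. Control strategies are Borel functions of the available information. The control cost is
$$\mathbb E\Big[\sum_{h=1}^{H+1}\mathbf X_h^\top Q^1_h\mathbf X_h+\sum_{h=1}^H\mathbf U_h^\top Q_h^2\mathbf U_h\Big],\qquad Q^1_h,\,Q^2_h\succeq0,$$
where $\mathbf U_h$ is the joint action. The objective is the control cost plus the prices paid. We denote its minimum over schedules and control strategies by $J^*$.

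### II-C. Information structures

An IS is *partially nested* if, whenever an action influences the information of a later decision, that decision has all the information on which the action was based [13].

**Assumption II.2.** Every schedule yields a PN IS.

By [7, Theorem III.6], this holds for every PN JCCO problem satisfying Assumptions II.1, III.2 and III.4 of that paper. Let $\mathbf X_h^0$ and $\mathbf Y_\ell^0$ be the states and observations when all actions are zero.

**Proposition II.3** ([13, 14]; for singular data, [7, Corollary A.2 and its proof]). *Under a PN IS, the optimal control cost equals the minimum over actions $\mathbf U_{i,h}$ that are linear in those $\mathbf Y^0_\ell$ for which $\mathbf Y_\ell$ is available to $(i,h)$. A minimizer is implemented by a linear strategy that subtracts the known effect of earlier actions from each observation.*

Thus an observation that is broadcast at all may as well be broadcast at once. Broadcasting actions as well, which [7] allows, cannot help as long as the IS stays PN. We therefore identify a schedule with a set $S\subseteq\mathcal L$. Writing $V(S)$ for its optimal control cost, we have
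$$J(S):=V(S)+\sum_{\ell\in S}\alpha_\ell,\qquad J^*=\min_{S\subseteq\mathcal L}J(S).$$

In complexity statements, all data are rational and are listed for each timestep. Then $J(S)$ can be computed exactly in polynomial time, by minimizing a convex quadratic. An algorithm has *additive error* $\mathcal E$ if it always returns $S$ with $J(S)\le J^*+\mathcal E$.

## III. Computational Limits for JCCO with Priced Broadcasts

We first identify what an efficient algorithm cannot do. The proofs for this section are in §B.

**Lemma III.1.** *Fix $\eta\in(0,1)$ and $H\ge1$, and let $d_x$ be part of the input. Unless P = NP, no polynomial-time algorithm has additive error $(1-\eta)\alpha d_xH$. This holds for scalar observations, a uniform price, and a one-step-delay baseline satisfying the assumptions of [7, Theorem III.6].*

The instances in Lemma III.1 have one effective controller, so their difficulty is that of sensor selection. With a scalar state and identical sensors, sensor selection is trivial, since only the number of sensors matters. JCCO remains hard, since it also matters which agents keep an observation to themselves.

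**Lemma III.2.** *There is a constant $c>0$ such that, unless P = NP, no polynomial-time algorithm has additive error $c\alpha$. This holds for $d_x=H=1$, a uniform price, and identical scalar sensors for all labels in $\mathcal L$.*

Neither lower bound grows with $n$ for fixed $d_x$. This changes if messages do not become common information. In the *point-to-point variant*, a message delivers one observation to one agent at price $\alpha$.

**Lemma III.3.** *Fix $\eta\in(0,1)$. Unless P = NP, no polynomial-time algorithm for the point-to-point variant has additive error $(1-\eta)\alpha n$, even for $d_x=H=1$.*

Any guarantee independent of $n$ must therefore use the fact that every agent hears each message.

## IV. Convex Relaxation and Rounding for JCCO with Partially Nested Information Structures

We assume Assumptions II.1 and II.2 throughout this section. The proofs are in §A and §C.

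Let $\boldsymbol\xi$ be a standard Gaussian vector that generates the initial state and the process noise. For suitable matrices $\Gamma_h$, $T$ and $G$,
$$\mathbf X_h^0=\Gamma_h\boldsymbol\xi,\qquad \Sigma_\ell^{-1/2}\mathbf Y^0_\ell=C_\ell\boldsymbol\xi+\mathbf w_\ell,\qquad \text{control cost}=\mathbb E\|T\boldsymbol\xi-G\mathbf U_{1:H}\|^2. \tag{IV.1}$$
Here $C_\ell=\Sigma_\ell^{-1/2}E_\ell\Gamma_{t(\ell)}$, and the $\mathbf w_\ell$ are standard Gaussian vectors, independent of each other and of $\boldsymbol\xi$. Put $N_\ell=C_\ell^\top C_\ell$.

Each decision owns a block of columns of $G$. Let $\Pi_\ell$ be the orthogonal projection onto the span of the columns of the decisions that know $\mathbf Y_\ell$ under the baseline. Let $\bar\Pi_h$ be the corresponding projection for all decisions at times $h$ or later. Then $\Pi_\ell\preceq\bar\Pi_{t(\ell)}$, so $D_\ell:=\bar\Pi_{t(\ell)}-\Pi_\ell$ is an orthogonal projection.

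For $z\in[0,1]^{\mathcal L}$, extended by zero to the other labels, define an operator on matrices $\Lambda$ of the same size as $T$:
$$\mathcal A_z\Lambda:=\Lambda+\sum_{\ell\in[n]\times[H]}(\Pi_\ell+z_\ell D_\ell)\Lambda N_\ell .$$
The next lemma is a dual form of Radner's equations [14] in which the schedule enters linearly.

**Lemma IV.1.** *The operator $\mathcal A_z$ is self-adjoint and positive definite. The function $V(z):=\langle T,\mathcal A_z^{-1}T\rangle$ is convex, is nonincreasing in each coordinate, and agrees with $V(S)$ on $\{0,1\}^{\mathcal L}$.*

With $\kappa(z):=\sum_\ell\alpha_\ell z_\ell$, we obtain the convex relaxation
$$J_{\rm rel}:=\min_{z\in[0,1]^{\mathcal L}}\ V(z)+\kappa(z)\ \le\ J^*. \tag{IV.2}$$

To round it, we use the information matrix of the broadcasts up to time $h$, and two quantities derived from it:
$$\Omega_h(z):=I+\sum_{t(\ell)\le h}z_\ell N_\ell,\qquad K_\ell(z):=C_\ell\,\Omega_{t(\ell)}(z)^{-1}C_\ell^\top,\qquad k_\ell(z):=\operatorname{tr}K_\ell(z).$$
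They do not involve the input matrices, the cost matrices or the baseline. Still, they bound the curvature of the team cost.

**Lemma IV.2.** *Let $z$ and $z'=z+u$ lie in $[0,1]^{\mathcal L}$, with $u$ supported on $\mathcal L_h$. Put $\delta_\ell:=D_\ell(\mathcal A_z^{-1}T)C_\ell^\top$ and $\Delta:=\sum_\ell u_\ell\delta_\ell C_\ell$. Then*
$$V(z')=V(z)-\sum_\ell u_\ell\|\delta_\ell\|^2+\langle\Delta,\mathcal A_{z'}^{-1}\Delta\rangle, \tag{IV.3}$$
$$\langle\Delta,\mathcal A_{z'}^{-1}\Delta\rangle\le\operatorname{tr}\big(\Delta\,\Omega_h(z')^{-1}\Delta^\top\big). \tag{IV.4}$$

Inequality (IV.4) is where common information enters. A change in the step-$h$ schedule disturbs the actions of many agents, but all of them can correct for it using the same estimate of the state.

We now round one coordinate at a time. Define
$$\Phi(z):=\sum_{\ell\in\mathcal L}\alpha_\ell z_\ell(1-z_\ell)k_\ell(z),\qquad \Psi:=V+\kappa+\Phi .$$
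Note that $\Psi(S)=J(S)$ for every schedule $S$.

**Lemma IV.3.** *Suppose $0<z_\ell<1$. Then $p:=z_\ell+z_\ell(1-z_\ell)\lambda_{\max}(K_\ell(z))$ lies in $(0,1)$. Obtain $z'$ from $z$ by setting coordinate $\ell$ to $1$ with probability $p$, and to $0$ otherwise. Then*
$$\mathbb E\,V(z')\le V(z),\qquad \mathbb E[\kappa(z')+\Phi(z')]\le\kappa(z)+\Phi(z).$$
*In particular, one of the two outcomes satisfies $\Psi(z')\le\Psi(z)$.*

For $H=1$ and scalar observations, repeating this random step samples the regularized determinantal point process of [11]. The new content is that the step loses nothing for a decentralized team, over any horizon, and for observations of any rank.

**Algorithm 1.**
1. Compute an $\varepsilon$-minimizer $z$ of (IV.2).
2. For each fractional coordinate in turn, set it to whichever of $0$ and $1$ gives the smaller value of $\Psi$.
3. Return the resulting schedule $S$ and its optimal linear control strategy.

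Let $\bar\alpha_h$ be the largest price in $\mathcal L_h$, or zero if $\mathcal L_h$ is empty. Let $r_h\le d_x$ be the rank of the matrix that stacks $E_\ell$ for $\ell\in\mathcal L_h$.

**Theorem IV.4.** *Under Assumptions II.1 and II.2, Algorithm 1 runs in time polynomial in the input size and $\log(1/\varepsilon)$. Its output satisfies*
$$J(S)\le J_{\rm rel}+\min\Big\{\sum_{h=1}^H\bar\alpha_hr_h,\ \ \alpha\log\det\Big(I+\sum_{\ell\in\mathcal L}N_\ell\Big)\Big\}+\varepsilon .$$
*In particular,*
$$J(S)\le J^*+\alpha d_xH+\varepsilon .$$
*The last guarantee can also be achieved in polynomial time when the observation noises are singular.*

By Lemma III.1, the constant $1$ in front of $\alpha d_xH$ is optimal unless P = NP. The log-determinant is twice the mutual information between $\boldsymbol\xi$ and $(\mathbf Y^0_\ell)_{\ell\in\mathcal L}$. It gives the better bound when little new information arrives at each step. For example, it grows only logarithmically in $H$ for a constant uncontrolled state and time-invariant sensors.

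## V. Extension to JCCO with Per-Step Message Budgets

Suppose now that the channel carries at most $m_h\ge1$ messages at step $h$, and that only current observations may be sent. The second condition is automatic under a one-step-delay baseline, but in general it is a restriction. Let
$$V^*:=\min\{V(S):\ |S\cap\mathcal L_h|\le m_h\ \text{for all }h\}.$$

Lemma IV.3 controls the number of messages only on average. To control it at every step, we move two coordinates at a time, as in pipage rounding [15], but under a nonlinear constraint.

**Theorem V.1.** *Suppose that Assumption II.2 holds and that the observation noises are nonsingular. In time polynomial in the input size and $\log(1/\varepsilon)$, one can deterministically compute a schedule $S$ with*
$$V(S)\le V^*+\varepsilon,\qquad |S\cap\mathcal L_h|\le m_h+19d_x+2\quad\text{for all }h.$$
*If $m_h\ge(19d_x+2)/\eta$ for all $h$ and a given rational $\eta\in(0,1)$, one can instead meet every budget and achieve $V(S)\le(V^*+\varepsilon)/(1-\eta)$.*

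The proof is in §D. The second statement gives a team of any size the budget regime that [12] obtains for a single estimator with scalar measurements.

## VI. Numerical Example

Take $n=3$, $H=1$ and $\mathbf X_1\sim\mathcal N(0,1)$. Each agent observes $\mathbf X_1$ in unit-variance noise, and every price is $2/9$. The control cost is $\mathbb E\sum_i(\mathbf X_1-\mathbf U_{i,1})^2$, which fits §II by Lemma B.1.

**Step 1:** With $Z=z_1+z_2+z_3$, we have $V(z)=\sum_i(2+Z-z_i)^{-1}$ and $k_i(z)=(1+Z)^{-1}$. The relaxation is minimized at $z=(\frac12,\frac12,\frac12)$, where $J_{\rm rel}=4/3$ and $\Psi(z)=1.4$.

**Step 2:** The rounding makes the following comparisons.

| Coordinate | $\Psi$ if set to $0$ | $\Psi$ if set to $1$ | Choice |
|---|---|---|---|
| $z_1$ | 1.411 | 1.386 | 1 |
| $z_2$ | 1.375 | 1.393 | 0 |
| $z_3$ | 1.389 | 1.361 | 1 |

**Step 3:** The output is $S=\{1,3\}$, with $J(S)=49/36$. It is optimal, since schedules of sizes $0$, $1$ and $3$ cost $3/2$, $25/18$ and $17/12$.

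The gap to the relaxation can be much larger than it is here. Let one controller without a sensor estimate $\mathbf X_1\sim\mathcal N(0,I_{d_x})$. Give each coordinate its own sensor, with noise variance $1/\tau$ and price $1$. Then $V(z)=\sum_j(1+\tau z_j)^{-1}$, so $J^*=d_x$, while $J_{\rm rel}\le2d_x/\sqrt\tau$. As $\tau\to\infty$, the gap approaches the bound of Theorem IV.4.

## VII. Concluding Remarks

For priced broadcasts that preserve partial nestedness, the search over open-loop schedules can be replaced by one convex program and one pass of rounding. The loss is the price of $d_x$ messages per step, and this is optimal when $d_x$ is unbounded, unless P = NP. We have not determined the best constant for a fixed $d_x$, and we do not claim that the constant $19$ in Theorem V.1 is sharp. Our results also leave open general nonadditive communication costs, and budgets under which old observations compete with new ones.

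## A. The Static Team Problem

The two proofs below apply to any representation of the cost in the form (IV.1).

### Proof of Lemma IV.1

**Part 1: convexity.** Since $\Pi_\ell+z_\ell D_\ell=(1-z_\ell)\Pi_\ell+z_\ell\bar\Pi_{t(\ell)}$, the operator $\mathcal A_z$ is self-adjoint and
$$\langle\Lambda,\mathcal A_z\Lambda\rangle=\|\Lambda\|^2+\sum_\ell\Big[(1-z_\ell)\|\Pi_\ell\Lambda C_\ell^\top\|^2+z_\ell\|\bar\Pi_{t(\ell)}\Lambda C_\ell^\top\|^2\Big]. \tag{A.1}$$
This form is positive definite in $\Lambda$, and it is affine and nondecreasing in $z$. Hence
$$V(z)=\max_\Lambda\{2\langle T,\Lambda\rangle-\langle\Lambda,\mathcal A_z\Lambda\rangle\}$$
is convex and nonincreasing.

**Part 2: integral points.** Fix $S$. Let $\Pi^S_\ell=\bar\Pi_{t(\ell)}$ for $\ell\in S$, and $\Pi^S_\ell=\Pi_\ell$ otherwise. This is the projection onto the span of the columns of the decisions that know $\mathbf Y_\ell$ under $S$. By Proposition II.3, we may minimize over
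$$G\mathbf U_{1:H}=\sum_\ell F_\ell(C_\ell\boldsymbol\xi+\mathbf w_\ell),\qquad F_\ell=\Pi_\ell^SF_\ell,$$
where the $F_\ell$ are otherwise free. By independence, the cost is $\|T-\mathcal RF\|^2+\sum_\ell\|F_\ell\|^2$, with $\mathcal RF:=\sum_\ell F_\ell C_\ell$.

This ridge regression has minimum $\langle T,(I+\mathcal R\mathcal R^*)^{-1}T\rangle$. The adjoint is $\mathcal R^*\Lambda=(\Pi_\ell^S\Lambda C_\ell^\top)_\ell$, so $I+\mathcal R\mathcal R^*=\mathcal A_S$. ∎

**Remark A.1.** Part 2 also interprets a fractional $z$. Replace $\mathbf Y_\ell^0$ by two measurements of $E_\ell\mathbf X^0_{t(\ell)}$ with independent noises. One has noise covariance $\Sigma_\ell/z_\ell$ and is broadcast. The other has noise covariance $\Sigma_\ell/(1-z_\ell)$ and follows the baseline. A measurement of weight zero is omitted. The optimal linear cost of this static team is $V(z)$.

### Proof of Lemma IV.2

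Let $\Lambda=\mathcal A_z^{-1}T$. Then $\Delta=(\mathcal A_{z'}-\mathcal A_z)\Lambda$, so $T=\mathcal A_{z'}\Lambda-\Delta$. Therefore
$$\begin{aligned}V(z')&=\langle\Lambda,\mathcal A_{z'}\Lambda\rangle-2\langle\Lambda,\Delta\rangle+\langle\Delta,\mathcal A_{z'}^{-1}\Delta\rangle\\&=V(z)-\langle\Lambda,\Delta\rangle+\langle\Delta,\mathcal A_{z'}^{-1}\Delta\rangle .\end{aligned}$$
Since $D_\ell$ is an orthogonal projection, $\langle\Lambda,\delta_\ell C_\ell\rangle=\|\delta_\ell\|^2$. This proves (IV.3).

For (IV.4), take any matrix $M$ of the same size as $T$, and put $M'=\bar\Pi_hM$. We have $\bar\Pi_t\succeq\bar\Pi_h$ for $t\le h$, so (A.1) gives
$$\langle M,\mathcal A_{z'}M\rangle\ge\|M'\|^2+\sum_{t(\ell)\le h}z'_\ell\|M'C_\ell^\top\|^2=\operatorname{tr}\big(M'\,\Omega_h(z')\,M'^\top\big).$$
Also $\bar\Pi_h\Delta=\Delta$, so $\langle\Delta,M\rangle=\langle\Delta,M'\rangle$. It follows that
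$$2\langle\Delta,M\rangle-\langle M,\mathcal A_{z'}M\rangle\le2\langle\Delta,M'\rangle-\operatorname{tr}\big(M'\Omega_h(z')M'^\top\big)\le\operatorname{tr}\big(\Delta\,\Omega_h(z')^{-1}\Delta^\top\big).$$
Maximizing over $M$ proves (IV.4). ∎

## B. Deferred Details of §III

We need one observation and two published hardness results.

**Lemma B.1.** *For any rational vector $b\ne0$ and rational matrix $G$, the cost $\mathbb E\|b\mathbf X_1-G\mathbf U_1\|^2$ is the control cost of a rational instance with $d_x=H=1$.*

*Proof.* Take $\mathbf X_2=\mathbf X_1-b^\top G\mathbf U_1/\|b\|^2$, $Q_1^1=0$, $Q_2^1=\|b\|^2$ and $Q_1^2=G^\top(I-bb^\top/\|b\|^2)G$. The two cost terms are the squared norms of the components of $b\mathbf X_1-G\mathbf U_1$ along $b$ and orthogonal to $b$. ∎

**Proposition B.2** ([16]). *Fix $\gamma\in(0,\frac12)$. Given $N$ linear equations with integer coefficients, it is NP-hard to distinguish between two cases. In the YES case, some assignment satisfies at least $(1-\gamma)N$ equations. In the NO case, no real assignment satisfies more than $\gamma N$.*

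**Proposition B.3** ([17]). *There is a rational $\eta_0\in(0,1)$ for which it is NP-hard to find, in a 3-regular graph on $v$ vertices, a cut within $\eta_0v$ edges of the maximum.*

We use the standard passage from unsatisfied equations to sparse representations (cf. [18]). Given $\eta$, put $\gamma=\eta/4$ and take a system $Mv=f$ from Proposition B.2. Repeating equations, we may assume $N\ge4/\eta$, so that
$$(1-\gamma)N-(\gamma N+1)>(1-\eta)(N+1). \tag{B.1}$$

Let $P=[p_1\cdots p_N]$ be a rational matrix with $d\le N$ rows and $\ker P=\operatorname{range}M$. Put $b=Pf$. We may assume $b\ne0$, since otherwise the system is solvable. Call $S\subseteq[N]$ *spanning* if $b\in\operatorname{span}\{p_j:j\in S\}$. This holds exactly when some real assignment satisfies all equations outside $S$. Thus, in the YES case, some spanning set has size at most $\gamma N$. In the NO case, all spanning sets have size at least $(1-\gamma)N$.

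By Cramer's rule, we can compute an integer $\beta$ of polynomial bit size with the following two properties.

- If $S$ is spanning, then $b=\sum_{j\in S}a_jp_j$ for some $a$ with $\|a\|^2\le\beta$.
- If $S$ is not spanning, the squared distance from $b$ to $\operatorname{span}\{p_j:j\in S\}$ is at least $1/\beta$.

### Proof of Lemma III.1

**Part 1: construction.** The state is $\mathbf X_h=(\mathbf x_h,\mathbf e_h)\in\mathbb R^d\times\mathbb R$, so $d_x\le N+1$. The $\mathbf x_h$ are independent standard Gaussian vectors, $\mathbf e_1=0$, and
$$\mathbf e_{h+1}=b^\top\mathbf x_h-\mathbf U_{N+1,h}.$$
The control cost is $N\beta\sum_{h=1}^H\mathbb E\,\mathbf e_{h+1}^2$. There are $N+2$ agents.

- Agent $j\le N$ observes $p_j^\top\mathbf x_h$ in noise of variance $1/(N\beta^2)$, and may broadcast at price $1$.
- Agent $N+1$ observes pure noise, and is the only agent whose action affects the state.
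- Agent $N+2$ observes $\mathbf e_h$ in unit-variance noise.

The baseline makes every observation common after one step and records no actions. It is PN and satisfies Assumptions II.1 and III.2 of [7]. Agent $N+2$ ensures Assumption III.4 of [7].

**Part 2: the gap.** Let $S_h\subseteq[N]$ be the set of agents that broadcast at step $h$. The rest of the controller's information is independent of $\mathbf x_h$ and of these broadcasts. Hence step $h$ contributes
$$|S_h|+\min_a\Big\{N\beta\,\Big\|b-\sum_{j\in S_h}a_jp_j\Big\|^2+\frac{\|a\|^2}{\beta}\Big\}$$
to $J$. The minimum is at most $1$ if $S_h$ is spanning, and at least $N$ otherwise.

So $J^*\le H(\gamma N+1)$ in the YES case, and $J^*\ge H(1-\gamma)N$ in the NO case. By (B.1), the difference exceeds $(1-\eta)d_xH$. Evaluating $J$ on the algorithm's output would therefore distinguish the two cases. ∎

### Proof of Lemma III.2

**Part 1: construction.** Take two disjoint copies of a 3-regular graph, with $\nu$ vertices in total. Put $\theta=\eta_0/26$, $\tau=\nu/\theta$ and $c=\theta^2$. Let $a_j$ be the edge-incidence vector of vertex $j$, and put $g_j=(1,a_j)$ and $e=(1,0)$.

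Let $\mathbf X_1\sim\mathcal N(0,1)$. Agent $j\in[\nu]$ observes $\mathbf X_1$ in noise of variance $\tau$, and may broadcast at price $\alpha=3/(4\tau)$. Its action is scalar, with column $g_j$ in $G$. One more agent observes pure noise, and its block of $G$ is the identity. Thus $\bar\Pi_1=I$, $\Pi_j=g_jg_j^\top/4$, and
$$\mathcal A_z=I+\tau^{-1}\sum_{j=1}^\nu(\Pi_j+z_jD_j),\qquad I\preceq\mathcal A_z\preceq(1+\theta)I .$$
Let $\bar z=(\frac12,\dots,\frac12)$. We use the cost in Lemma B.1 with target vector $\mathcal A_{\bar z}e$, so that $\mathcal A_{\bar z}^{-1}T=e$.

**Part 2: the gap.** We have $D_je=(3,-a_j)/4$, so $\|\delta_j\|^2=3/(4\tau)=\alpha$ at $\bar z$. Given $S$, let $s_j=1$ for $j\in S$ and $s_j=-1$ otherwise. The linear term in (IV.3) cancels the change in the prices paid, which gives
$$J(S)=V(\bar z)+\frac{\alpha\nu}2+\Delta^\top\mathcal A_S^{-1}\Delta,\qquad \Delta=\frac1{8\tau}\Big(3\sum_js_j,\ -\sum_js_ja_j\Big).$$

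Let $w(S)$ be the number of edges not cut by $S$, and let $w^*$ be its minimum. Since $\|\sum_js_ja_j\|^2=4w(S)$, we have $\|\Delta\|^2\ge w(S)/(16\tau^2)$, with equality if $\sum_js_j=0$. Some optimal cut has $\sum_js_j=0$: take an optimal cut of one copy and its complement in the other.

Hence $J(S)\le J^*+c\alpha$ implies
$$w(S)\le(1+\theta)(w^*+12\theta\nu)\le w^*+26\theta\nu=w^*+\eta_0\nu,$$
where we used $w^*\le3\nu/2$. On one of the two copies, $S$ is then within $\eta_0\nu/2$ edges of the maximum cut. Proposition B.3 completes the proof. ∎

### Proof of Lemma III.3

Use $P$, $b$ and $\beta$ from above, with $n=N+1$ and $\alpha=1$. One agent observes $\mathbf X_1\sim\mathcal N(0,1)$ in noise of variance $\sigma^2=\min\{1,(2N\beta\|b\|^2)^{-1}\}$. Agents $j\in[N]$ observe pure noise and have scalar actions. By Lemma B.1, we may take the control cost to be
$$2N\beta\,\mathbb E\Big\|b\mathbf X_1-\sum_{j=1}^Np_j\mathbf U_{j,1}\Big\|^2 .$$

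Only the informative observation is worth sending. If $S\subseteq[N]$ is its set of recipients, the optimal control cost is
$$\frac{2N\beta}{1+\sigma^2}\Big(\sigma^2\|b\|^2+\operatorname{dist}\big(b,\operatorname{span}\{p_j:j\in S\}\big)^2\Big).$$
This is at most $1$ if $S$ is spanning, and at least $N$ otherwise. The optimum is thus at most $\gamma N+1$ in the YES case, and at least $(1-\gamma)N$ in the NO case. By (B.1), the difference exceeds $(1-\eta)n$. ∎

## C. Deferred Details of §IV

### Proof of Lemma IV.3

Write $h=t(\ell)$, $x=z_\ell$, $K=K_\ell(z)$ and $\lambda=\lambda_{\max}(K)$. Let $u=z'_\ell-x$.

**Part 1: a scalar inequality.** Since $\Omega_h(z)\succeq I+xC_\ell^\top C_\ell$, we have $x\lambda<1$. Therefore
$$p=x\big(1+(1-x)\lambda\big)>0,\qquad 1-p=(1-x)(1-x\lambda)>0.$$
For every $\mu\in[0,\lambda]$,
$$\mathbb E\frac{u}{1+u\mu}=x(1-x)\left[\frac{1+(1-x)\lambda}{1+(1-x)\mu}-\frac{1-x\lambda}{1-x\mu}\right]\ge0,$$
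because the first ratio is at least $1$ and the second is at most $1$. Diagonalizing, we obtain
$$\mathbb E\big[u(I+uK')^{-1}\big]\succeq0\qquad\text{whenever }0\preceq K'\preceq\lambda I. \tag{C.1}$$

**Part 2: the control cost.** The Woodbury identity gives $C_\ell\,\Omega_h(z')^{-1}C_\ell^\top=K(I+uK)^{-1}$. By Lemma IV.2,
$$\begin{aligned}V(z')-V(z)&\le-u\|\delta_\ell\|^2+u^2\operatorname{tr}\big(\delta_\ell K(I+uK)^{-1}\delta_\ell^\top\big)\\&=-\operatorname{tr}\big(\delta_\ell\,u(I+uK)^{-1}\delta_\ell^\top\big).\end{aligned}$$
By (C.1), the right-hand side has nonpositive expectation.

**Part 3: the communication cost.** For $s<h$, the matrix $\Omega_s$ does not change. For $s\ge h$, write $\Omega_s=\Omega_s(z)$ and $K'=C_\ell\Omega_s^{-1}C_\ell^\top\preceq K$. Then
$$\Omega_s(z')^{-1}=\Omega_s^{-1}-\Omega_s^{-1}C_\ell^\top\,u(I+uK')^{-1}C_\ell\,\Omega_s^{-1}.$$
So (C.1) gives $\mathbb E\,\Omega_s(z')^{-1}\preceq\Omega_s(z)^{-1}$ for all $s$.

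Consequently, no term of $\Phi$ with a label other than $\ell$ increases in expectation. The term with label $\ell$ drops from $\alpha_\ell x(1-x)\operatorname{tr}K$ to zero. Meanwhile, $\kappa$ increases in expectation by $\alpha_\ell x(1-x)\lambda$. Since $\lambda\le\operatorname{tr}K$, the second inequality follows. ∎

### Proof of Theorem IV.4

**Part 1: the error.** Let $z$ be the point computed in Step 1. By Lemma IV.3, Step 2 never increases $\Psi$. Hence
$$J(S)=\Psi(S)\le\Psi(z)\le J_{\rm rel}+\varepsilon+\Phi(z).$$

Put $\Omega_0=I$. The matrix $\Omega_h^{-1/2}(\Omega_h-\Omega_{h-1})\Omega_h^{-1/2}$ has rank at most $r_h$, eigenvalues in $[0,1)$, and trace $\sum_{\ell\in\mathcal L_h}z_\ell k_\ell(z)$. Since $\mu\le-\log(1-\mu)$ on $[0,1)$,
$$\sum_{\ell\in\mathcal L_h}z_\ell k_\ell(z)\le\min\Big\{r_h,\ \log\frac{\det\Omega_h(z)}{\det\Omega_{h-1}(z)}\Big\}. \tag{C.2}$$
Summing over $h$ gives both $\Phi(z)\le\sum_h\bar\alpha_hr_h$ and
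$$\Phi(z)\le\alpha\log\det\Omega_H(z)\le\alpha\log\det\Big(I+\sum_{\ell\in\mathcal L}N_\ell\Big).$$

**Part 2: the running time.** The square roots in (IV.1) need not be computed. For rational $z$, Remark A.1 expresses $V(z)$ as the minimum of a convex quadratic with rational coefficients in polynomially many variables. Also,
$$k_\ell(z)=\operatorname{tr}\big(\Sigma_\ell^{-1}E_\ell P_hE_\ell^\top\big),\qquad h=t(\ell),$$
where $P_h=\Gamma_h\Omega_h(z)^{-1}\Gamma_h^\top$. This is the conditional covariance of $\mathbf X_h^0$ given the broadcast measurements of Remark A.1 up to time $h$, so it is a Schur complement of a rational matrix. Thus $V$ and $\Psi$ can be evaluated exactly in polynomial time.

The function $V+\kappa$ is convex on the cube, with values between $0$ and $V(0)+\sum_\ell\alpha_\ell$. The ellipsoid method [19, Chapter 4] therefore finds a rational $\varepsilon$-minimizer in the stated time. Step 2 evaluates $\Psi$ at most $2|\mathcal L|$ times. Step 3 solves one linear system and applies Proposition II.3.

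**Part 3: singular observation noise.** Add $\sigma I$ to every $\Sigma_\ell$, and call the resulting objective $J_\sigma$. This can only increase the cost of any fixed gains in Proposition II.3, so $J\le J_\sigma$.

For each $S$, the original optimal gains solve a consistent rational linear system. They can therefore be chosen with bit size bounded by one polynomial in the input size. Using these gains gives $J_\sigma(S)\le J(S)+\sigma L$ for all $S$, where $L$ is a computable bound of polynomial bit size. Now run Algorithm 1 on $J_\sigma$, with $\sigma=\varepsilon/(2L)$ and accuracy $\varepsilon/2$. ∎

## D. Deferred Details of §V

**Lemma D.1.** *Given a rational $z\in[0,1]^{\mathcal L}$, one can compute in polynomial time a schedule $S$ with $V(S)\le V(z)$ and*
$$|S\cap\mathcal L_h|\le\sum_{\ell\in\mathcal L_h}z_\ell+19d_x+2\qquad\text{for every }h.$$

*Proof.* We round one timestep $h$ at a time and keep the other coordinates fixed. All labels below lie in $\mathcal L_h$, and $\Omega$ means $\Omega_h$. Let $Z$ be the initial value of $\sum_\ell z_\ell$.

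**Part 1: a small set of broadcasts makes every other $k_\ell$ small.** We use a determinant local search, as in the construction of volumetric spanners [20]. Start from $R=\emptyset$, and evaluate $k_\ell$ with the step-$h$ coordinates set to the indicator of $R$. While possible, add a label $\ell\notin R$ with $k_\ell>1/12$, or delete a label $\ell\in R$ with $k_\ell<1/14$.

An addition multiplies $\det\Omega$ by $\det(I+K_\ell)\ge1+k_\ell>13/12$. A deletion multiplies it by $\det(I-K_\ell)\ge1-k_\ell>13/14$. There are at most as many deletions as additions. After $a$ additions, the determinant has therefore grown by a factor of at least $(169/168)^a$. Since $\log\det\Omega$ is nonnegative and polynomially bounded in the input size, the search ends in polynomial time.

At the end, (C.2) gives $|R|/14\le\sum_{\ell\in R}k_\ell\le d_x$. Raise $z_\ell$ to $1$ for each $\ell\in R$, which does not increase $V$. From now on, $k_\ell\le1/12$ for every $\ell\notin R$, whatever the values of the remaining step-$h$ coordinates.

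**Part 2: a modified message count.** Define
$$\mathcal M(z):=\sum_\ell z_\ell+5\varphi(z),\qquad \varphi(z):=\sum_\ell z_\ell(1-z_\ell)k_\ell(z).$$
By (C.2), $0\le\varphi\le d_x$. Hence $\mathcal M(z)\le Z+19d_x$ after Part 1.

Put $\tilde N_\ell=\Omega^{-1/2}N_\ell\Omega^{-1/2}$ and $W=\sum_\ell z_\ell(1-z_\ell)\tilde N_\ell$, so that $0\preceq W\preceq I$. For $\ell\notin R$,
$$\partial_\ell\varphi=(1-2z_\ell)k_\ell-\operatorname{tr}(\tilde N_\ell W)\in[-2k_\ell,k_\ell],$$
and therefore
$$\tfrac16\le\partial_\ell\mathcal M\le\tfrac{17}{12}. \tag{D.1}$$

Let $u$ be supported on two labels outside $R$, and put
$$q=\sum_\ell u_\ell^2k_\ell,\qquad L_1=\sum_\ell u_\ell\tilde N_\ell,\qquad L_2=\sum_\ell u_\ell(1-2z_\ell)\tilde N_\ell .$$
Then
$$\varphi(z+su)=\operatorname{tr}\Big[(I+sL_1)^{-1}\Big(W+sL_2-s^2\sum_\ell u_\ell^2\tilde N_\ell\Big)\Big].$$
The coefficient of $s^2$ is $-q-\operatorname{tr}(L_1L_2)+\operatorname{tr}(L_1^2W)$. By Cauchy–Schwarz, both $\|L_1\|^2$ and $\|L_2\|^2$ are at most $(\sum_\ell|u_\ell|k_\ell)^2\le q/6$. The coefficient is thus at most $-2q/3$, and
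$$u^\top\nabla^2\mathcal M\,u\le-\tfrac{20}3\,q. \tag{D.2}$$
On the other hand, Lemma IV.2 gives $\partial_\ell V=-\|\delta_\ell\|^2$ and
$$u^\top\nabla^2V\,u\le2\Big\|\sum_\ell u_\ell\delta_\ell C_\ell\Omega^{-1/2}\Big\|^2\le4\sum_\ell u_\ell^2k_\ell\|\delta_\ell\|^2. \tag{D.3}$$

**Part 3: rounding a pair.** Choose two fractional coordinates and let them range over $[0,1]^2$. Minimize $V$ on the part of this square where $\mathcal M$ does not exceed its current value. We claim that some minimizer lies on the boundary of the square.

Consider an interior minimizer. If both matrices $\delta_\ell$ vanish there, then $V$ is constant on the square by (IV.3). The corner $(0,0)$ is feasible by (D.1), so it is also a minimizer.

Otherwise, the constraint is active, and its gradient is nonzero by (D.1). So there is a Lagrange multiplier $\rho>0$ with $\|\delta_\ell\|^2=\rho\,\partial_\ell\mathcal M$ for both labels. In particular, both $\delta_\ell$ are nonzero, so both $k_\ell$ are positive. For a nonzero $u$ tangent to the constraint, (D.1)–(D.3) give
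$$u^\top(\nabla^2V+\rho\nabla^2\mathcal M)u\le\Big(\frac{17}3-\frac{20}3\Big)\rho q<0 .$$
This contradicts the second-order necessary condition for a minimum, which proves the claim.

Now round the free coordinate of a boundary minimizer up to a multiple of $1/(2n)$. This does not increase $V$, and by (D.1) it increases $\mathcal M$ by at most $1/n$. So among the $O(n)$ grid points on the boundary, there is one where $V$ is at most its current value and $\mathcal M$ is at most its current value plus $1/n$. We find such a point by exact evaluation and move to it.

Each move makes at least one more coordinate integral. After fewer than $n$ moves, at most one fractional coordinate remains, and
$$\sum_\ell z_\ell\le\mathcal M(z)\le Z+19d_x+1.$$
Rounding that coordinate up completes step $h$. The function $V$ has never increased. ∎

### Proof of Theorem V.1

As in the proof of Theorem IV.4, compute an $\varepsilon$-minimizer $z$ of $V$ over the polytope
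$$\Big\{z\in[0,1]^{\mathcal L}:\ \sum_{\ell\in\mathcal L_h}z_\ell\le m_h\ \text{for all }h\Big\}.$$
Then $V(z)\le V^*+\varepsilon$, and Lemma D.1 gives the first statement.

For the second, note that
$$\mathcal A_{(1-\eta)z}=(1-\eta)\mathcal A_z+\eta\mathcal A_0\succeq(1-\eta)\mathcal A_z .$$
Hence $V((1-\eta)z)\le V(z)/(1-\eta)$. Applying Lemma D.1 to $(1-\eta)z$ gives a schedule with at most $(1-\eta)m_h+19d_x+2\le m_h$ broadcasts at step $h$. ∎
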